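# Exponentially accurate Bellman equations for the facets of generic stationary vector-valued Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the efficient returns of Markovian deterministic policies in finite Markov decision processes with stationary data, additive vector rewards and a horizon of $N$ epochs, under a Doeblin condition. A finite list of scalar Bellman equations, chosen independently of $N$, defines a polyhedron that contains every return. For an open set of transition laws of full measure, and for arbitrary rewards, every boundary point of this polyhedron is matched by a Markovian deterministic policy up to an error $Ce^{-c\delta}$ in total reward. Here $\delta\le N$ measures the distance to the places where two facets meet, and the constants depend on the model. Well inside a facet, therefore, randomization and memory are worth at most $Ce^{-cN}$, and White's equations are correct to the same accuracy. A weaker condition, persistence, gives the error $Ce^{-c\sqrt{\delta}}$. Both orders are best possible when $\delta$ is of order $N$. For positive transition laws, persistence is exactly what guarantees a superpolynomially small error for all initial distributions and terminal rewards. The results are illustrated with an inventory control problem.

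**Keywords:** Multi-objective Markov decision processes; vector maximization; dynamic programming; deterministic policies; Dolgopyat's method.

## 1. Introduction

A finite-horizon Markov decision process with scalar rewards has two convenient properties. Its optimal value obeys a backward recursion, and that value is attained by a policy which neither randomizes nor consults the past. Both properties are lost when the rewards are vectors and the decision maker seeks Pareto efficient returns.

White (1982) proposed a set-valued recursion for the efficient returns. Mifrani (2023) showed that it describes history-dependent policies, and that its solutions may be unattainable by Markovian ones. Mifrani, Saint-Pierre and Savy recovered an exact recursion by passing from return vectors to return functions. They call a Markovian deterministic policy *F-optimal* if its return function is efficient, and *V-optimal* if its return vector is efficient from every initial state. Their method enumerates policies, and they note that no valid recurrence is available for the efficient return vectors themselves. Randomized policies yield a third efficient set, which Mifrani and Noll (2025) treat by vector linear programming.

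Two questions remain. Is there a tractable description of what Markovian deterministic policies can achieve? And how far apart are the three efficient sets?

Earlier work gives partial answers. Exact achievability by memoryless deterministic policies is NP-complete with two objectives (Delgrange, Katoen, Quatmann, & Randour, 2020), and the approximation scheme of McMahan (2024) uses policies with memory. Under the average reward criterion the achievable set is a polytope (Derman, 1970; Luo & Pappas, 2026), and randomization can be replaced by time sharing (Altman & Shwartz, 1993; Ross, 1989). Over a finite horizon, time sharing leaves an error in total reward which is bounded but need not tend to zero. Randomization is exactly dispensable in atomless models (Feinberg & Piunovskiy, 2019) and in discounted repeated games with patient players (Fudenberg & Maskin, 1991; Sorin, 1986). There, some decisions carry arbitrarily small weight. In a finite undiscounted model with positive transition probabilities, the weights of decisions are bounded away from zero.

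Our starting point is that small quantities exist nonetheless. Two decisions taken $k$ epochs apart interact, because the first changes the probability that the second is executed. The interaction is exponentially small in $k$, and it is recorded in the way a return function varies with the state. We show that such interactions can do the work of a randomizing device.

For stationary models satisfying a Doeblin condition, we establish the following.

1. Finitely many scalar Bellman equations define a polyhedron containing all returns. On a *nondegenerate* facet, every point of depth $\delta$ is matched to within $Ce^{-c\delta}$ by an F-optimal policy, which is also V-optimal up to that error. On a *persistent* facet the error is $Ce^{-c\sqrt\delta}$ (Theorem 1).
2. For almost every transition law, all facets are nondegenerate, whatever the rewards (Proposition 1).
3. The three efficient sets agree up to the same errors. For positive transition laws, the Principle of Optimality holds for return *vectors* up to those errors (Corollaries 1 and 2).
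4. Neither rate can be improved at depths of order $N$, and persistence cannot be dropped. In generic models with conflicting objectives, exact enumeration takes time exponential in $N$ (Theorem 2 and Example 1).

To our knowledge, no earlier result makes the error in total reward vanish for generic finite undiscounted models. The main step is a Fourier estimate for the return of a randomly drawn deterministic policy. Its proof adapts the $L^2$ method of Dolgopyat (1998), in a form close to those of Tsujii (2008) and Dyatlov and Jin (2018). Our transition matrices need not commute and may contract different directions at different rates, so we give a complete argument.

Section 2 states the hypotheses. Section 3 proves points (1) to (3), and Section 4 proves point (4). Section 5 treats an inventory problem, and Section 6 discusses limitations.

## 2. Model Assumptions and Notation

The state set $S$, with $|S|\ge2$, and the action sets $A_s$ are finite. The transition probabilities $p(s'|s,a)$ and the rewards $R(s,a)\in\mathbb R^m$, $m\ge2$, do not depend on the epoch. The terminal reward $R_N:S\to\mathbb R^m$ is a fixed function, the same for every horizon. There are $n=N-1\ge1$ decision epochs.

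Let $D$ be the set of Markovian deterministic decision rules. A rule $d$ has a transition matrix $P_d$ and a reward function $R_d$. It acts on functions $v:S\to\mathbb R^m$ by $T_dv=R_d+P_dv$. A *word* is a finite sequence $w=d_1\cdots d_k$ of rules, and we put
$$|w|=k,\qquad P_w=P_{d_1}\cdots P_{d_k},\qquad T_w=T_{d_1}\circ\cdots\circ T_{d_k}.$$
The set of Markovian deterministic policies is $\Pi=D^n$. The return function of $\pi=d_1\cdots d_n$ from epoch $t$ is $u_t^\pi=T_{d_t\cdots d_n}R_N$. Its return from an initial distribution $\alpha$, which may be a point mass, is $\alpha u_1^\pi=\sum_s\alpha(s)u_1^\pi(s)$.

Vectors are ordered componentwise and functions pointwise. A vector of $\mathbb R^m$ is identified with a constant function on $S$, and $\mathbf 1=(1,\dots,1)$. Row vectors indexed by $S$ carry the $\ell^1$ norm $\|\cdot\|$, and $\operatorname{osc}v=\max_{s,s'}|v(s)-v(s')|$. The positive constants $C$ and $c$, and those implicit in $O(\cdot)$, may change from line to line. They depend on the model, but never on $N$, on $\alpha$, or on the target return.

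**Assumption 1.** *There are a state $s^\circ$ and an integer $r$ such that $P_w(s,s^\circ)>0$ for every $s\in S$ and every word $w$ of length $r$.*

This assumption is in force throughout. It implies that, for some $\rho\in(0,1)$ and every row vector $h$ whose entries sum to zero,
$$\|hP_w\|\le C\rho^{|w|}\|h\|,\qquad\text{and hence}\qquad \operatorname{osc}T_wv\le C(1+\operatorname{osc}v). \tag{1}$$
Each rule $d$ therefore has a unique stationary distribution $\nu_d$, a gain $g_d=\nu_dR_d$, and a bias $b_d=\sum_{k\ge0}(P_d^kR_d-g_d)$. We have $T_db_d=b_d+g_d$ and
$$T_d^kv=b_d+kg_d+\nu_dv+O\big(\rho^k(1+\operatorname{osc}v)\big). \tag{2}$$

Consider the polyhedron
$$G=\operatorname{conv}\{g_d:d\in D\}-\mathbb R^m_+=\{x:\lambda^j\cdot x\le\gamma_j,\ j=1,\dots,J\},$$
with one inequality for each facet $\Phi_j$. There are $J\ge m$ facets. The weight vectors $\lambda^j$ are nonnegative, and we normalize them by $\lambda^j\cdot\mathbf 1=1$. They do not depend on $N$. For each of them, solve the scalar Bellman equations
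$$V_N^j=\lambda^j\cdot R_N,\qquad V_t^j=\mathcal B_jV_{t+1}^j,\qquad\text{where }\ \mathcal B_jv=\max_{d\in D}(\lambda^j\cdot R_d+P_dv). \tag{3}$$
Define the *slacks* $\sigma_j(x)=\alpha V_1^j-\lambda^j\cdot x$ and the polyhedron
$$Q_N(\alpha)=\{x\in\mathbb R^m:\sigma_j(x)\ge0\ \text{ for all }j\}.$$
By the scalar theory (Puterman, 2014, Chapter 4), $Q_N(\alpha)$ contains the return of every policy, including the randomized and history-dependent ones.

An index with the smallest slack is called *active* at $x$. If $j$ is active, the *depth* of $x$ is
$$\delta(x)=\min\Big\{N,\ \min_{i\ne j}\sigma_i(x)-\sigma_j(x)\Big\}.$$

The following facts are standard, and we include the short proof.

**Lemma 1.** *For each $j$ there is a function $\beta_j:S\to\mathbb R$ with the following properties.*

*(a) $\mathcal B_j\beta_j=\beta_j+\gamma_j$, $\ \operatorname{osc}(\mathcal B_j^kV_N^j-\beta_j)\le C\rho^k$, and $V_1^j=n\gamma_j+O(1)$.*

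*(b) If $D_j=\{d:\lambda^j\cdot R_d+P_d\beta_j=\beta_j+\gamma_j\}$, then*
$$\Phi_j=\operatorname{conv}\{g_d:d\in D_j\}-\{e\in\mathbb R_+^m:\lambda^j\cdot e=0\}.$$

*Proof.* The difference $\mathcal B_j^rv-\mathcal B_j^rv'$ lies between $P_{w'}(v-v')$ and $P_w(v-v')$, where $w$ and $w'$ are maximizing words for $v$ and $v'$. By Assumption 1, $\mathcal B_j^r$ is a contraction for the seminorm osc. Thus $\mathcal B_j\beta_j=\beta_j+\gamma$ for some $\beta_j$ and $\gamma$. The estimates in (a) follow, with $\gamma$ in place of $\gamma_j$, after enlarging $\rho$ if necessary.

Multiply the inequality $\lambda^j\cdot R_d+P_d\beta_j\le\beta_j+\gamma$ by $\nu_d$. This gives $\lambda^j\cdot g_d\le\gamma$, with equality exactly when $d$ attains the maximum on the support of $\nu_d$. Hence $\gamma=\gamma_j$. Changing $d$ outside that support does not change $g_d$, and (b) follows. □

By (a), $\delta(x)\ge cN$ for large $N$ whenever $x/N$ stays near a fixed point of the relative interior of a facet of $G$.

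## 3. Theoretical Results

Fix an index $j$, and write $\lambda=\lambda^j$, $\gamma=\gamma_j$ and $I=\{i:\lambda_i>0\}$. Let $x^I$ be the vector obtained from $x$ by setting its coordinates outside $I$ to zero, and put
$$E=\{e\in\mathbb R^m:e=e^I,\ \lambda\cdot e=0\}.$$
This is the space of tradeoffs within the facet. Rules in $D_j$, and words made of them, are called *conserving*.

Choose a reference rule $o\in D_j$, with stationary distribution $\nu$, gain $g$ and bias $b$. For a conserving word $w$, define
$$Z_w=(T_wb-b-|w|g)^I,\qquad U(w)=\nu Z_w.$$
The function $Z_w$ is the return function of $w$, measured against the reference rule. Since $\lambda\cdot b-\beta_j$ is fixed by $P_o$, it is constant, and so $Z_w$ takes its values in $E$. Moreover,
$$Z_o=0,\qquad Z_{wy}=Z_w+P_wZ_y,\qquad |hZ_w|\le C\|h\|\ \text{ for zero-sum }h. \tag{4}$$

The changes of distribution that a policy can still cause after a delay of $k$ epochs span the space
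$$W_k=\operatorname{span}\{(\nu P_w-\nu)P_z:\ w,z\text{ conserving},\ |z|=k\}.$$
We have $W_1\subseteq W_0$ and $W_{k+1}=\sum_{d\in D_j}W_kP_d$. The sequence therefore decreases, and it is constant for $k\ge|S|$.

**Definition 1 (Persistence).** *Facet $j$ is persistent if, for some choice of $o$, the vectors $hZ_d$ with $h\in W_{|S|}$ and $d\in D_j$ span $E$.*

**Definition 2 (Nondegeneracy).** *Facet $j$ is nondegenerate if, for some choice of $o$, there is a finite set $B$ of conserving words of equal positive length, including a power of $o$, with the following properties. Let $W_B$ be the span of the vectors $\nu P_w-\nu$, where $w$ is a concatenation of words of $B$. Then*

*(i) $h\mapsto hP_y$ is injective on $W_B$ for every $y\in B$;*

*(ii) the vectors $hZ_y$ with $h\in W_B$ and $y\in B$ span $E$.*

Each $P_y$, $y\in B$, maps $W_B$ into itself, and under (i) it does so bijectively. Then $W_B\subseteq W_{|S|}$, and (4) shows that a nondegenerate facet is persistent. The stronger property is the typical one.

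**Proposition 1.** *Suppose that all transition probabilities are positive, that every $P_d$ is nonsingular, and that $p(s|s,a)\ne p(s|s,a')$ whenever $a\ne a'$. Then all facets are nondegenerate, for every $m$ and all rewards. These transition laws form an open set of full measure.*

*Proof.* Take $B=D_j$, so that (i) holds. Let $d\in D_j$ differ from $o$ in a single state $s$. Then $Z_d$ vanishes outside $s$, and $h=\nu P_d-\nu$ satisfies
$$h(s)=\nu(s)\big(p(s|s,d(s))-p(s|s,o(s))\big)\ne0.$$
So $hZ_d$ is a nonzero multiple of $Z_d(s)$. The set $D_j$ is a product of action sets, and $Z_d(s)$ depends on $d$ only through $d(s)$. The span in (ii) therefore contains $Z_d(s)$ for all $d\in D_j$ and $s\in S$. Hence it contains the vectors $\nu_dZ_d=(g_d-g)^I$, which span $E$ by Lemma 1(b), because $\Phi_j$ has dimension $m-1$. Finally, the excluded laws lie in the zero set of a nonzero polynomial. □

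For any facet, we may likewise choose $d_1,\dots,d_k\in D_j$, where $k=\dim E$, so that the vectors $(g_{d_i}-g)^I$ form a basis of $E$. Let $\Lambda$ be the lattice they generate. Transferring one epoch from a long run of $o$ to a long run of $d_i$ moves the return by almost exactly one basis vector. What matters is therefore the covering radius
$$\varrho(L)=\sup_{e\in E}\ \min_{w\in D_j^L}\operatorname{dist}\big(e-U(w),\Lambda\big).$$
It is nonincreasing in $L$, since $U(wo)=U(w)$. It vanishes when $E=\{0\}$, a case we exclude from the next three lemmas. The first of them is the central estimate.

**Lemma 2.** *Let $B$ be as in Definition 2, and fix $\xi_0>0$. If $w$ is uniformly distributed on $B^L$, then for all $\xi\in E$ with $|\xi|\ge\xi_0$,*
$$\big|\mathbb E\,e^{i\xi\cdot U(w)}\big|\le C(2+|\xi|)^Ce^{-cL}.$$

*Proof.* In this proof the members of $B$ are treated as letters, lengths are counted in letters, and $o$ denotes the letter that is a power of the reference rule. Constants may depend on $\xi_0$, but not on $\xi$.

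Let $\mathcal Z$ be the span of the linear maps $h\mapsto hZ_y$ from $W_B$ to $E$, over all words $y$, with the operator norm. By (4), $Z\in\mathcal Z$ implies $P_yZ\in\mathcal Z$. Define a seminorm on $W_B$ by
$$[h]=\max\{|\xi\cdot hZ|:Z\in\mathcal Z,\ \|Z\|\le1\}.$$
From (1), (4) and condition (ii),
$$|\xi\cdot hZ_y|\le C[h],\qquad [hP_y]\le C\rho^{|y|}[h],\qquad c|\xi|\le\max_{\|h\|\le1}[h]\le|\xi|. \tag{5}$$
We divide the proof into three parts.

*(1) A random future detects $h$.* We claim that there are $\eta\in(0,1]$ and $\ell_0$ such that, for $y$ uniform on $B^\ell$ with $\ell\ge\ell_0$,
$$\big|\mathbb E\,e^{i\xi\cdot hZ_y}\big|\le1-c[h]^2\qquad\text{whenever }[h]\le\eta, \tag{6}$$
where $c$ does not depend on $\ell$.

Finitely many $Z_y$ span $\mathcal Z$. By appending letters $o$, we may give the corresponding words a common length $\ell_1$. For each $h$, one of these words, say $y^*$, satisfies $|\xi\cdot hZ_{y^*}|\ge c_1[h]$.

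Put $\phi_y=\xi\cdot hZ_y$. By (4) and (5), we can fix $\ell_0>\ell_1$ so that the letters after position $\ell_0$ contribute at most $c_1[h]/4$ to $\phi_y$. Then $|\phi_y|\ge3c_1[h]/4$ if $y$ begins with $y^*o^{\ell_0-\ell_1}$, and $|\phi_y|\le c_1[h]/4$ if $y$ begins with $o^{\ell_0}$. Each of these events has probability $|B|^{-\ell_0}$. Choose $\eta$ so small that $|\phi_y|\le1$ always. For an independent copy $y'$ of $y$,
$$1-|\mathbb E\,e^{i\phi_y}|^2=\mathbb E\big(1-\cos(\phi_y-\phi_{y'})\big)\ge c[h]^2,$$
and (6) follows.

*(2) A random past supplies an $h$ of the right size.* Let $\mu_t=\nu P_w$ with $w$ uniform on $B^t$. We claim that there is an integer $t_0\le C\log(2+|\xi|)$ with the following property. For $t\ge t_0$ there is a pair $(\mu,\mu')$, each member distributed as $\mu_t$, such that
$$[\mu'-\mu]\le\eta\qquad\text{and}\qquad\mathbb E\big([\mu'-\mu]^2\,\big|\,\mu\big)\ge c. \tag{7}$$

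For a word $z$, put $\Theta(z)=\max\{[hP_z]:h\in W_B,\ \|h\|\le1\}$. By (5), $\Theta(z)\le C\rho^{|z|}|\xi|$, and $\Theta\ge c\xi_0$ for the empty word. By condition (i), $\Theta(yz)\ge c\,\Theta(z)$ for every letter $y$.

Write $w=w_0z$, where $z$ is the shortest suffix of $w$ with $\Theta(z)\le\eta/2$. The preceding bounds give $|z|\le C\log(2+|\xi|)$ and $\Theta(z)\ge c$. Whether a suffix is the selected one depends on that suffix alone, so $w_0$ is uniform given $z$. Let $w_0'$ be a conditionally independent copy of $w_0$, and put
$$\mu=\nu P_{w_0z},\qquad\mu'=\nu P_{w_0'z}.$$
Both have the required law, and $[\mu'-\mu]\le2\Theta(z)\le\eta$.

Fix finitely many words $y_i$ such that the vectors $h_i=\nu P_{y_i}-\nu$ span $W_B$. For some $i$, depending on $z$, we have $[h_iP_z]\ge c_2\Theta(z)$. By (1), we can fix $\ell_2$ so that the following two statements hold for the distance $[\cdot]$.

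- If $w_0'$ ends with $o^{\ell_2}y_i$, then $\mu'$ is within $c_2\Theta(z)/4$ of $(\nu+h_i)P_z$.
- If $w_0'$ ends with $o^{\ell_2}$, then $\mu'$ is within $c_2\Theta(z)/4$ of $\nu P_z$.

Choose $t_0$ so that $w_0'$ is always long enough for these endings. Each ending then has conditional probability at least $c$. The two centers are at least $c_2\Theta(z)$ apart, so $\mu$ is at distance at least $c_2\Theta(z)/2$ from one of them. On the corresponding event, $[\mu'-\mu]\ge c_2\Theta(z)/4\ge c$. This proves (7).

*(3) Contraction.* For $\mu\in\nu+W_B$, let $f_t(\mu)=\mathbb E\,e^{i\xi\cdot\mu Z_y}$ with $y$ uniform on $B^{L-t}$. The quantity to be bounded is $|f_0(\nu)|$. By (4), for $y$ uniform on $B^\ell$ and $t+\ell\le L$,
$$f_t(\mu)=\mathbb E_y\psi_y,\qquad\text{where }\ \psi_y=e^{i\xi\cdot\mu Z_y}f_{t+\ell}(\mu P_y). \tag{8}$$
Let $M_t(\mu)$ be the least nonnegative number such that $|f_t(\mu+h)-f_t(\mu)|\le M_t(\mu)[h]$ for all $h\in W_B$. By (5), $M_t\le C$. Applying (8) at $\mu+h$ and using (5), we obtain
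$$\big|f_t(\mu+h)-\mathbb E_y\psi_ye^{i\xi\cdot hZ_y}\big|\le C\rho^\ell[h]\ \mathbb E_yM_{t+\ell}(\mu P_y). \tag{9}$$

Put $a_t=(\mathbb E|f_t(\mu_t)|^2)^{1/2}$ and $a_t'=(\mathbb EM_t(\mu_t)^2)^{1/2}$. From (5), (8) and (9),
$$M_t(\mu)\le C\,\mathbb E_y|f_{t+\ell}(\mu P_y)|+C\rho^\ell\,\mathbb E_yM_{t+\ell}(\mu P_y).$$
Since $\mu_tP_y$ is distributed as $\mu_{t+\ell}$, this gives
$$a_t'\le C_1a_{t+\ell}+C_1\rho^\ell a'_{t+\ell}. \tag{10}$$

Now let $t\ge t_0$ and $\ell\ge\ell_0$. Take $(\mu,\mu')$ from (7), and put $h=\mu'-\mu$ and $\phi_y=\xi\cdot hZ_y$. The Gram matrix of the unit vectors $1$ and $e^{-i\phi_y}$ in $L^2(B^\ell)$ has largest eigenvalue $1+|\mathbb E_ye^{i\phi_y}|$. By (6),
$$|\mathbb E_y\psi_y|^2+|\mathbb E_y\psi_ye^{i\phi_y}|^2\le(2-c[h]^2)\,\mathbb E_y|\psi_y|^2.$$
The last factor depends only on $\mu$. By (7), the right side has expectation at most $(2-c)a_{t+\ell}^2$. On the other hand, the pair $(f_t(\mu),f_t(\mu'))$ has $L^2$ norm $\sqrt2\,a_t$. From (8), (9) and Minkowski's inequality, we obtain
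$$a_t\le(1-\tau)a_{t+\ell}+C_1\rho^\ell a'_{t+\ell}. \tag{11}$$
The constants $\tau\in(0,1)$ and $C_1$ in (10) and (11) do not depend on $\ell$.

Put $\omega=\tau/(2C_1)$, and fix $\ell\ge\ell_0$ so large that $C_1(1+\omega)\rho^\ell\le(1-\tau/2)\omega$. Then
$$a_t+\omega a_t'\le(1-\tau/2)(a_{t+\ell}+\omega a'_{t+\ell}).$$
Iteration gives $|f_0(\nu)|\le a_{t_0}\le Ce^{-c(L-t_0)}$ for $L\ge t_0$. The resulting bound on $|f_0(\nu)|$ is trivial for $L<t_0$. Since $t_0\le C\log(2+|\xi|)$, the lemma follows. □

**Lemma 3.** *If the facet is nondegenerate, then $\varrho(L)\le Ce^{-cL}$.*

*Proof.* Since $\varrho$ is nonincreasing, it suffices to consider words of $B^L$. Let $\theta_1(e),\dots,\theta_k(e)$ be the coordinates of $e\in E$ in the basis of $\Lambda$. For an integer $K\ge1$, put
$$\Psi(e)=\prod_{i=1}^k\cos^{2K}(\pi\theta_i(e)).$$
This is a $\Lambda$-periodic trigonometric polynomial whose coefficients are nonnegative and sum to one. Its constant term is at least $(2K+1)^{-k}$, and its other frequencies satisfy $c\le|\xi|\le CK$. Lemma 2 gives, for every $e\in E$,
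$$\mathbb E\,\Psi(e-U(w))\ge(2K+1)^{-k}-CK^Ce^{-cL}.$$
Take $K=\lfloor e^{c'L}\rfloor$ with $c'$ small. For large $L$, some word then satisfies $\Psi(e-U(w))\ge\frac12(2K+1)^{-k}$. Because $\Psi(e')\le\exp(-cK\operatorname{dist}(e',\Lambda)^2)$, that word has
$$\operatorname{dist}(e-U(w),\Lambda)^2\le C\log(2K+1)/K.\qquad□$$

Under persistence alone, we use interactions as digits, in the manner of an expansion in a noninteger base (Rényi, 1957).

**Lemma 4.** *If the facet is persistent, then $\varrho(L)\le Ce^{-c\sqrt L}$.*

*Proof.* Fix finitely many conserving words $w_i$ such that the vectors $h_i=\nu P_{w_i}-\nu$ span $W_0$. For $\ell\ge|S|$, let $X_\ell$ be the finite set of vectors $h_iP_zZ_d$ with $z\in D_j^\ell$ and $d\in D_j$. It spans $E$, and its elements have norm at most $C\rho^\ell$.

Since $W_{|S|}=W_{|S|+1}$, each $h_iP_z$ with $|z|=|S|$ is a linear combination of vectors $h_{i'}P_{z'}$ with $|z'|=|S|+1$. Multiply these finitely many identities on the right. It follows that each element of $X_\ell$ is a combination of elements of $X_{\ell+1}$ whose coefficients have absolute sum at most some $C_0$, independent of $\ell$.

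Choose a basis $Y_\ell\subseteq X_\ell$ of $E$ with the largest absolute determinant. By Cramer's rule, all elements of $X_\ell$ have coordinates in $[-1,1]$ in this basis. Thus the elements of $Y_\ell$ have coordinates in $[-C_0,C_0]$ in the basis $Y_{\ell+1}$.

Let $e$ belong to a fixed bounded fundamental domain of $\Lambda$. Expand $e$ in $Y_{|S|}$, round the coordinates to integers, expand the remainder in the next basis, and continue up to level $M$. This yields
$$e=\sum_{\ell=|S|}^M\ \sum_{\chi\in Y_\ell}n_{\ell,\chi}\,\chi+O(\rho^M),$$
with integers $|n_{\ell,\chi}|\le K$, where the integer $K$ does not depend on $e$ or $M$.

By (4), a vector $\chi=h_iP_zZ_d$ can be written as
$$\chi=\big(U(w_izd)+U(z)\big)-\big(U(w_iz)+U(zd)\big).$$
Fix one such representation for each pair $(\ell,\chi)$. Take $K+n_{\ell,\chi}$ copies of each of $w_izd$ and $z$, and $K-n_{\ell,\chi}$ copies of each of $w_iz$ and $zd$. Concatenate all these pieces, following each by $o^M$.

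The resulting word $w$ has $O(M)$ pieces and length $O(M^2)$. By (1) and (4), $U(w)$ differs from the sum of $U$ over the pieces by $O(M\rho^M)$. Hence $U(w)=e_M+e+O(M\rho^M)$, where $e_M$ does not depend on $e$. As $e$ varies, $e_M+e$ covers $E$ modulo $\Lambda$. Taking $M$ proportional to $\sqrt L$ completes the proof. □

We can now state the main result.

**Theorem 1.** *Under Assumption 1, there are constants $C,c>0$ with the following property. Let $N\ge2$, let $\alpha$ be an initial distribution, and let $j$ be active at $x\in Q_N(\alpha)$. Suppose that facet $j$ is persistent, and put*
$$\varepsilon(x)=\begin{cases}Ce^{-c\,\delta(x)}&\text{if facet $j$ is nondegenerate},\\[2pt] Ce^{-c\sqrt{\delta(x)}}&\text{otherwise}.\end{cases}$$
*Then there is an F-optimal policy $\pi\in\Pi$ such that*
$$\alpha u_1^\pi\ge x+\big(\sigma_j(x)-\varepsilon(x)\big)\mathbf 1, \tag{12}$$
$$\lambda^j\cdot u_1^\pi(s)\ge V_1^j(s)-\varepsilon(x)\quad\text{for every }s\in S. \tag{13}$$
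*For the transition laws of Proposition 1, the first value of $\varepsilon(x)$ applies at every $x\in Q_N(\alpha)$, whatever the rewards.*

Inequality (13) is an approximate form of V-optimality. From no initial state can any policy, even a randomized and history-dependent one, improve on $\pi$ by more than $\varepsilon(x)$ in every objective.

*Proof.* Adding $\sigma_j(x)\mathbf 1$ to $x$ does not change its depth $\delta$, so we may assume that $\sigma_j(x)=0$. Since $\Pi$ is finite, every return function lies below that of an F-optimal policy. It therefore suffices to find some $\pi\in\Pi$ satisfying (12) and (13).

Suppose first that $\delta$ is below a fixed threshold. By Lemma 1(a), $x-C\mathbf 1\in nG$. Hence $x-C\mathbf 1\le\sum_dt_dg_d$ for some $t_d\ge0$ with sum $n$. Round the $t_d$ to nonnegative integers with the same sum, and use each rule for the corresponding number of consecutive epochs. By (1) and (2), the return from every state is $\sum_dt_dg_d+O(1)$, which suffices.

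We now assume that $\delta$ is large, and proceed in three parts.

*(1) Time sharing with room to spare.* Let $x'=x-(\lambda\cdot x-n\gamma)\mathbf 1$. By Lemma 1(a),
$$x'=x+O(1),\qquad\lambda\cdot x'=n\gamma,\qquad\lambda^i\cdot x'\le n\gamma_i-\delta+C\quad(i\ne j).$$
Let $\bar g$ be the average of the $g_d$ over $D_j$, and put $\zeta=\bar g-(\mathbf 1-\mathbf 1^I)$. Fix $\kappa\in(0,1/4]$ with $\kappa(\gamma_i-\lambda^i\cdot\zeta)\le1/2$ for all $i$. For large $\delta$, the displayed relations show that $x'-\kappa\delta\zeta\in(n-\kappa\delta)\Phi_j$. By Lemma 1(b), there are real numbers $t_d\ge\kappa\delta/|D_j|$, $d\in D_j$, with sum $n$, such that
$$\Big(\sum_dt_dg_d\Big)_i=x_i'\quad(i\in I),\qquad\Big(\sum_dt_dg_d\Big)_i\ge x_i'+\kappa\delta\quad(i\notin I). \tag{14}$$

*(2) A family of policies.* Put $L=\lfloor\vartheta\delta\rfloor\ge1$, where $\vartheta>0$ is small and will be fixed below. Until then, no constant depends on $\vartheta$. Consider policies made of four consecutive portions:

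- the word $o^L$;
- a word $w\in D_j^L$;
- one run $d^{\,n_d}$ for each $d\in D_j$, in a fixed order beginning with $o$, where $n_d\ge L$ and $\sum_dn_d=n-3L$;
- a fixed word of maximizing rules for the last $L$ steps of (3).

By Lemma 1(a), $\mathcal B_j^LV_N^j$ is within $O(\rho^L)$ of $\beta_j$ plus a constant. On functions of the form $\beta_j$ plus a constant, the operator $v\mapsto\lambda\cdot R_d+P_dv$ of a conserving rule agrees with $\mathcal B_j$ and preserves that form. All these operators are nonexpansive in the supremum norm. Every policy of the family therefore satisfies
$$\lambda\cdot u_1^\pi=V_1^j+O(\rho^L). \tag{15}$$

Next apply (2) to the runs, from last to first. The return function at the start of the third portion is $b+\sum_dn_dg_d+O(\rho^L)$ plus a constant vector of size $O(L)$ that does not depend on the $n_d$. Apply $T_w$, and then $T_o^L$. By the definition of $Z_w$, together with (1) and (4),
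$$(\alpha u_1^\pi)^I=\Big(\sum_dn_dg_d+x_0\Big)^I+U(w)+O(\rho^L),\qquad \alpha u_1^\pi=\sum_dn_dg_d+O(L). \tag{16}$$
Here $x_0=O(L)$ depends neither on $w$ nor on the $n_d$.

*(3) Choice of the parameters.* Choose integers $\bar n_d=t_d+O(L)$ with sum $n-3L$. If $\vartheta$ is small, they are all at least $L$. Put
$$e=\Big(x-\sum_d\bar n_dg_d-x_0\Big)^I.$$
By (14), $e=O(L)$. Applying (15) and (16) to the lengths $\bar n_d$ and the word $w=o^L$ gives $\lambda\cdot e=O(\rho^L)$. Thus $e$ is within $O(\rho^L)$ of $E$. By the definition of $\varrho$, there are $w\in D_j^L$ and integers $q_1,\dots,q_k$ with
$$\Big|e-U(w)-\sum_{i=1}^kq_i(g_{d_i}-g)^I\Big|\le\varrho(L)+C\rho^L.$$
Since $e$ and $U(w)$ are $O(L)$, so are the $q_i$.

Define the $n_d$ by adding $q_i$ to $\bar n_{d_i}$ and subtracting $\sum_iq_i$ from $\bar n_o$. Then $n_d=t_d+O(L)$, so all $n_d\ge L$ if $\vartheta$ is small. By (16), the return agrees with $x$ on the coordinates in $I$ to within $\varrho(L)+C\rho^L$. By (14) and (16), it exceeds $x$ on the other coordinates by at least $\kappa\delta-CL$. This is positive for small $\vartheta$.

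Fix such a $\vartheta$. Lemmas 3 and 4 now give (12), and (15) gives (13). □

Suppose that $\lambda^j$ is strictly positive and that $\lambda^j\cdot R_N-\beta_j$ is constant. Then the policy built in parts (2) and (3) is exactly optimal for $\lambda^j$ from every state, and so it is exactly V-optimal.

The first consequence of Theorem 1 compares the three efficient sets. White's equations produce the efficient returns of a class of history-dependent policies that contains $\Pi$ (Mifrani, 2023, Theorem 5). The following statement therefore applies to them, as well as to randomized policies and to $\Pi$ itself.

**Corollary 1.** *Let $x$ be efficient among the returns from $\alpha$ of any class of policies containing $\Pi$. Suppose that an index $j$ active at $x$ has a persistent facet. Then $0\le\sigma_j(x)\le\varepsilon(x)$, and some efficient return $x^*$ of $\Pi$ satisfies $x^*\ge x-\varepsilon(x)\mathbf 1$. If $\lambda^j$ is strictly positive, then $|x^*-x|\le C\varepsilon(x)$.*

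*Proof.* If $\sigma_j(x)>\varepsilon(x)$, then (12) contradicts the efficiency of $x$. Take for $x^*$ an efficient return of $\Pi$ above the one in (12). The inequalities $x^*\ge x-\varepsilon(x)\mathbf 1$ and $\lambda^j\cdot(x^*-x)\le\sigma_j(x)$ give the last assertion. □

The next corollary says that efficiency from a single starting point forces near-optimality from every state at every later epoch.

**Corollary 2.** *Suppose that all transition probabilities are positive. Let $x=\alpha u_1^\pi$ be an efficient return of $\Pi$, and suppose that an index $j$ active at $x$ has a persistent facet. Then*
$$\lambda^j\cdot u_t^\pi(s)\ge V_t^j(s)-C\varepsilon(x)\qquad\text{for all }s\in S\text{ and }t\ge2.$$

*Proof.* Follow $\pi$ until epoch $t$, and a $\lambda^j$-optimal policy from then on. This policy cannot earn more than $\alpha V_1^j$, so
$$\sum_s\mathbb P^\pi_\alpha(X_t=s)\big(V_t^j(s)-\lambda^j\cdot u_t^\pi(s)\big)\le\sigma_j(x)\le\varepsilon(x),$$
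where $X_t$ is the state at epoch $t$. All terms are nonnegative, and each probability is at least the smallest transition probability. □

Constraints can also be met exactly, at an exponentially small cost.

**Corollary 3.** *Let $x^\circ$ lie in the relative interior of a nondegenerate facet $\Phi_j$ with $\lambda_1^j>0$. Consider maximizing the first component of the return from $\alpha$, subject to the $i$-th component being at least $nx_i^\circ$ for $i=2,\dots,m$. For large $N$, some $\pi\in\Pi$ is feasible and is within $Ce^{-cN}$ of the optimum over all randomized history-dependent policies.*

*Proof.* No feasible policy earns more than $\bar x_1=(\alpha V_1^j-n\sum_{i\ge2}\lambda_i^jx_i^\circ)/\lambda_1^j$. For $0<\epsilon\le1$, define $x$ by $x_i=nx_i^\circ+\epsilon$ for $i\ge2$ and by $\sigma_j(x)=0$. Then $x_1\ge\bar x_1-C\epsilon$ and $x=nx^\circ+O(1)$. For large $N$, the point $x$ belongs to $Q_N(\alpha)$ and has depth at least $cN$, uniformly in $\epsilon$. Choose $\epsilon=Ce^{-cN}\ge\varepsilon(x)$ and apply (12). □

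## 4. Sharpness of the Bounds

Say that a point $x$ is *$\epsilon$-matched* if $\alpha u_1^\pi\ge x-\epsilon\mathbf 1$ for some $\pi\in\Pi$. We consider facets with $|I|\ge2$. Such a facet exists unless one gain $g_d$ dominates all the others, that is, unless the objectives do not conflict in the long run.

**Theorem 2.** *Let Assumption 1 hold, let facet $j$ have $|I|\ge2$, and let $N$ be large.*

*(a) Some boundary point of $Q_N(\alpha)$, with active index $j$ and depth at least $cN$, is not $e^{-CN}$-matched.*

*(b) If the facet is nondegenerate, then $\Pi$ has at least $e^{cN}$ efficient returns from each initial state, and at least $e^{cN}$ efficient return functions.*

*(c) Suppose that all transition probabilities are positive and that the facet is not persistent. For $\alpha=\nu$ and $R_N=b$, some boundary point with active index $j$ and depth at least $cN$ is not $N^{-C}$-matched.*

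*Proof.* Fix $x^\circ$ in the relative interior of $\Phi_j$ and a unit vector $\theta\in E$. For $0\le t\le1$, the points
$$x(t)=nx^\circ+(\alpha V_1^j-n\gamma)\mathbf 1+t\theta$$
lie on the boundary of $Q_N(\alpha)$, with active index $j$ and depth at least $cN$. Every return $u$ satisfies $\lambda\cdot u\le\lambda\cdot x(t)$. If also $u\ge x(t)-\epsilon\mathbf 1$, then $|(u-x(t))^I|\le C\epsilon$. Consequently, *any set of returns that $\epsilon$-matches the whole segment gives at least $c/\epsilon$ distinct values of $\theta\cdot u$.*

There are $|D|^n$ policies, which proves (a).

For (b), Theorem 1 shows that the segment is $Ce^{-cN}$-matched, and the matching returns may be taken efficient. Each efficient return from a state is the value at that state of an efficient return function.

For (c), choose $\theta$ orthogonal to all the vectors $hZ_d$ of Definition 1. With $R_N=b$, a conserving policy is exactly $\lambda$-optimal. Every state has probability at least $c$ at every epoch, so a policy that is not conserving loses at least $c$ in weighted reward. For small $\epsilon$, only conserving policies $\pi=d_1\cdots d_n$ can therefore match points of the segment. For these,
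$$\theta\cdot\nu u_1^\pi=\theta\cdot(\nu b+ng)+\sum_{t=1}^n\theta\cdot\nu P_{d_1\cdots d_{t-1}}Z_{d_t}.$$
Put $d_t=o$ for $t\le0$. By the choice of $\theta$, the $t$-th term depends only on $d_{t-|S|},\dots,d_t$. The sum is thus determined by the numbers of occurrences of the words of length $|S|+1$. It takes at most $N^C$ values, and (c) follows. □

By (b), any exact enumeration, including the dynamic programming algorithm of Mifrani, Saint-Pierre and Savy, takes time exponential in $N$ on every model covered by Proposition 1 whose objectives conflict. For a fixed model, the equations (3) take $O(N)$ arithmetic operations.

For positive transition laws, (c) and Theorem 1 give an equivalence. At depths of order $N$, the error decreases faster than every power of $N$, for all initial distributions and terminal rewards, if and only if the facet is persistent.

One family of models exhibits three different behaviors.

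**Example 1.** Let $S=\{1,2\}$, $A_1=\{a,a'\}$ and $A_2=\{a\}$, with
$$p(1|1,a)=\tfrac35,\qquad p(1|1,a')=q\in(0,1),\qquad p(1|2,a)=\tfrac25.$$
Let $R(1,a')=(1,-1)$, let all other rewards be zero, and start in state 2. Every return has the form $(Y,-Y)$, where $Y$ is the expected number of uses of $a'$. Consider the smallest $\epsilon$ for which a unit segment at depth of order $N$, on the facet with $\lambda=(\frac12,\frac12)$, is $\epsilon$-matched.

*If $q\notin\{\frac25,\frac35\}$, then $\epsilon=e^{-\Theta(N)}$.* This follows from Proposition 1, Theorem 1 and the counting argument of Theorem 2.

*If $q=\frac25$, then $\epsilon=e^{-\Theta(\sqrt N)}$.* Let $o$ use $a$ and let $d$ use $a'$. The vector $h=\nu P_d-\nu=(-\frac1{10},\frac1{10})$ satisfies $hP_o=h/5$ and $hZ_d\ne0$. The facet is thus persistent, which gives the upper bound.

For the lower bound, note that the probability of state 1 at epoch $t$ is $\frac12(1-5^{-k})$. Here $k$ is the time since $d$ was last used, or $k=t-1$ if it has not been used. So $Y$ is determined by a partition of an integer not exceeding $n$. There are at most $e^{C\sqrt N}$ such partitions (Hardy & Ramanujan, 1918), and the counting argument applies.

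*If $q=\frac35$, then $\epsilon\ge\frac3{16}$ for every $N$.* The probability of state 1 at epoch $t$ is $\frac12(1-5^{1-t})$ under every policy. Hence $Y\in\frac12\mathbb Z-[0,\frac18]$, a set with gaps of length $\frac38$.

## 5. Application to Inventory Control

Transition matrices in inventory problems are usually singular, because different stock levels are raised to the same level. Proposition 1 then does not apply. The freedom to use longer words in Definition 2 can still deliver the exponential rate.

We take the model of Puterman (2014, Section 3.2) and, following Mifrani, Saint-Pierre and Savy, treat revenue and cost as separate objectives. The capacity is 3. Demand is 0, 1 or 2 with probabilities $\frac14,\frac12,\frac14$. An order of $a>0$ units costs $4+2a$. If $y=s+a$ is the stock after ordering, the holding cost is $y$, and the expected revenue is $6,8,8$ for $y=1,2,3$. We add the requirement that an empty warehouse be replenished.

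The distributions of the next state on $\{0,1,2,3\}$, for $y=1,2,3$, are
$$p_1=(\tfrac34,\tfrac14,0,0),\qquad p_2=(\tfrac14,\tfrac12,\tfrac14,0),\qquad p_3=(0,\tfrac14,\tfrac12,\tfrac14).$$
Assumption 1 holds with $s^\circ=1$ and $r=1$.

Let $o$ fill the warehouse in states 0 and 1, and let $d$ fill it only in state 0. Neither rule orders otherwise. Their gains are $g_o=(8,-\frac{32}5)$ and $g_d=(\frac{81}{11},-\frac{227}{44})$. For the unnormalized weights $(\frac{39}{20},1)$, substitution shows that the average reward optimality equation holds with gain $\frac{46}5$ and $\beta=(0,2,\frac{36}5,10)$. The conserving rules are exactly $o$ and $d$. The segment joining $g_o$ and $g_d$ is therefore a facet, with $\lambda=(\frac{39}{59},\frac{20}{59})$.

Take $B=\{oo,do\}$ and $h=(-1,-1,1,1)$. We have $\nu=(\frac1{10},\frac7{20},\frac25,\frac3{20})$ and
$$\nu P_{do}-\nu=\tfrac7{160}h,\qquad hP_{oo}=\tfrac1{16}h,\qquad hP_{do}=-\tfrac1{16}h.$$
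So $W_B$ is the line through $h$, and condition (i) holds. The function $Z_{do}=Z_d$ vanishes outside state 1, and it is not zero because $\nu_dZ_d=g_d-g_o$. Since $h(1)\ne0$, condition (ii) holds as well.

Now fix a monthly budget strictly between $\frac{227}{44}$ and $\frac{32}5$. By Corollary 3, for large $N$ there is an ordering schedule, depending only on the month and the stock, whose expected total cost is at most $n$ times that budget. Its expected total revenue is within $Ce^{-cN}$ of the best that any randomized, history-dependent policy can earn under the same constraint.

## 6. Conclusions and Discussion

For generic stationary models, a fixed finite list of weighted Bellman equations describes the efficient returns, with an error that is exponentially small in the depth. Markovian deterministic policies attain that description. They can do so with a simple structure: a short adjusting word, a bounded number of stationary runs, and a final portion computed by scalar backward induction. The adjusting word carries the fine tradeoff that would otherwise require randomization.

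Four limitations should be noted. First, the constants depend on the model, and we have not estimated them. Second, the bound is only $O(1)$ at a bounded distance from the places where facets meet. Third, the adjusting word of Lemma 4 is explicit, whereas that of Lemma 3 comes from an averaging argument, and we do not know whether it can be found in time polynomial in its length. Fourth, for general terminal rewards our policies are exactly F-optimal, but V-optimal only in the sense of (13). Whether exactly V-optimal policies always achieve the same accuracy remains open.

## References

Altman, E., & Shwartz, A. (1993). Time-sharing policies for controlled Markov chains. *Operations Research*, *41*(6), 1116–1124.

Delgrange, F., Katoen, J.-P., Quatmann, T., & Randour, M. (2020). Simple strategies in multi-objective MDPs. In *Proceedings of TACAS 2020*. arXiv:1910.11024.

Derman, C. (1970). *Finite State Markovian Decision Processes*. Academic Press.

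Dolgopyat, D. (1998). On decay of correlations in Anosov flows. *Annals of Mathematics*, *147*(2), 357–390.

Dyatlov, S., & Jin, L. (2018). Dolgopyat's method and the fractal uncertainty principle. *Analysis & PDE*, *11*(6), 1457–1485.

Feinberg, E. A., & Piunovskiy, A. B. (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM Journal on Control and Optimization*, *57*(1), 163–191.

Fudenberg, D., & Maskin, E. (1991). On the dispensability of public randomization in discounted repeated games. *Journal of Economic Theory*, *53*(2), 428–438.

Hardy, G. H., & Ramanujan, S. (1918). Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society*, *17*, 75–115.

Luo, J., & Pappas, N. (2026). Computing the exact Pareto front in average-cost multi-objective Markov decision processes. arXiv:2604.02196.

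McMahan, J. (2024). Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183.

Mifrani, A. (2023). A counterexample and a corrective to the vector extension of the Bellman equations of a Markov decision process. arXiv:2306.16937.

Mifrani, A., & Noll, D. (2025). Linear programming for finite-horizon vector-valued Markov decision processes. arXiv:2502.13697.

Mifrani, A., Saint-Pierre, P., & Savy, N. (n.d.). *Solution methods for a class of finite-horizon vector-valued Markov decision processes*. Toulouse Mathematics Institute.

Puterman, M. L. (2014). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Rényi, A. (1957). Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae*, *8*, 477–493.

Ross, K. W. (1989). Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research*, *37*(3), 474–477.

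Sorin, S. (1986). On repeated games with complete information. *Mathematics of Operations Research*, *11*(1), 147–160.

Tsujii, M. (2008). Decay of correlations in suspension semi-flows of angle-multiplying maps. *Ergodic Theory and Dynamical Systems*, *28*(1), 291–317.

White, D. J. (1982). Multi-objective infinite-horizon discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*, *89*(2), 639–647.
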